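# Near-linear and square-root space lower bounds for multi-pass quantum streaming of constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a constraint satisfaction problem and a gap lying strictly inside an integrality gap of its basic linear program. Every bounded-error quantum streaming algorithm that decides this gap on $n$ variables in $P$ passes needs at least

$$\max\left\{\frac{n}{2^{CP}\log^C n},\ \frac{\sqrt n}{(P\log n)^C}\right\}$$

qubits, where $C$ depends on the problem and the gap. Constraints arrive in a fixed worst-case order and may repeat. In particular, beating the trivial approximation for maximum cut requires $n^{1-o(1)}$ qubits with $o(\log n)$ passes, and $n^{1/2-o(1)}$ qubits with $n^{o(1)}$ passes. For maximum cut these bounds also hold in random order.

## 1 Introduction

A streaming algorithm reads the constraints of an optimization problem one after another and tries to estimate the optimum in little memory. Quantum memory can be exponentially more efficient for this task [8], so classical space lower bounds do not settle it. We prove quantum lower bounds for several passes, with the same exponents of $n$ as the general classical bounds of [4].

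The starting point is the idea behind the exponential lower bound for semidefinite lifts of the matching polytope [13]: after averaging, a positive semidefinite matrix function has a factor of nearly low degree. We apply this idea to the reduced states of a quantum computation.

Fix a finite alphabet $\Sigma$, an arity $k\ge2$, and a family of predicates $\Sigma^k\to\{0,1\}$. A *constraint* applies one of the predicates to $k$ distinct variables. An *instance* $I$ is a nonempty list of constraints, possibly with repetitions. Its value $\operatorname{val}(I)$ is the largest fraction of them that one assignment satisfies.

The *basic linear program* chooses a distribution $\mu_v$ on $\Sigma$ for each variable and a distribution $\mu_c$ on $\Sigma^k$ for each constraint. The marginals of $\mu_c$ must be the distributions of its variables. The optimum $\operatorname{lp}(I)$ is the largest average, over the constraints $c$, of the probability that $\mu_c$ satisfies $c$.

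A *$P$-pass quantum streaming algorithm with $s\ge1$ qubits* reads the list $P$ times in the same order. On reading a constraint, it applies to its memory a quantum channel depending on that constraint and on the pass number. It may apply further channels between passes, and it measures the memory at the end. The channels are arbitrary and may depend on a free random string.

**Theorem 1.1.** *Let $I$ be an instance, and let $\varepsilon>0$ satisfy $\operatorname{val}(I)+\varepsilon<\operatorname{lp}(I)-\varepsilon$. There are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and $P\ge1$. Suppose that a $P$-pass quantum streaming algorithm with $s$ qubits distinguishes, with error at most $1/3$, value at least $\operatorname{lp}(I)-\varepsilon$ from value at most $\operatorname{val}(I)+\varepsilon$, on instances with $n$ variables and at most $Cn$ constraints. Then*

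$$s\ge\max\left\{\frac{n}{2^{CP}\log^C n},\ \frac{\sqrt n}{(P\log n)^C}\right\}.\tag{1.1}$$

*If $\operatorname{lp}(I)=1$, this remains true when the instances of high value are promised to be satisfiable.*

We do not optimize $C$. The first bound is $n^{1-o(1)}$ for $P=o(\log n)$, and the second is $n^{1/2-o(1)}$ for $P=n^{o(1)}$. The theorem says nothing once $P$ exceeds a small fixed power of $n$.

### 1.1 Maximum cut

For maximum cut, an instance is a multigraph and its value is the largest fraction of edges in a cut.

**Corollary 1.2 (Maximum cut).** *Fix $0<\varepsilon<1/2$. For some constant $C$ and all large $n$, the bound (1.1) holds for distinguishing bipartite multigraphs from multigraphs of value at most $1/2+\varepsilon$, even when there are only $O(n)$ edges.*

*Proof.* Let $I$ be the complete graph on an even number $h$ of vertices. Giving every edge the uniform distribution on $\{01,10\}$ shows that $\operatorname{lp}(I)=1$. On the other hand, $\operatorname{val}(I)=h/(2h-2)$. Take $h$ large, and apply Theorem 1.1 with a sufficiently small parameter in place of $\varepsilon$. ∎

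Both exponents are optimal for this problem. Storing the input uses $O(n\log n)$ bits and one pass. Fei and Rubinfeld distinguish value $1$ from value at most $1-\varepsilon$, for polynomially many edges, with $O_\varepsilon(\log n)$ passes and $O_\varepsilon(\sqrt n\log n)$ classical bits [5, Theorem 1.9]. Their algorithm also shows that the near-linear bound cannot extend to all $P=O(\log n)$. Corollary 7.1 extends Corollary 1.2 to random order.

### 1.2 History and the role of the number of passes

For classical one-pass algorithms, Kapralov, Khanna, and Sudan proved that beating the ratio $1/2$ for maximum cut requires about $\sqrt n$ space [9]. Kapralov and Krachun improved this to $\Omega(n)$ [10].

Fei, Minzer, and Wang proved the multi-pass bound $\Omega(n^{1/3}/P)$ [2]. They extended it to every integrality gap of the basic linear program, and showed that ratios below the integrality ratio are attainable with logarithmic space and constantly many passes [3]. Their later work gives a square-root bound for many passes and a near-linear bound for $o(\log n)$ passes [4]. Our conversion of an integrality gap into hard distributions follows Yoshida [15] and [3]. The use of forests and of the sum of squared component sizes also comes from this classical line of work [2, 10].

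For quantum algorithms, Kallaugher and Parekh proved the one-pass bound $\Omega(n)$ for maximum cut [7]. Wang and Yang transferred it to Max-$k$SAT [14]. We know of no earlier quantum bound with the exponents of (1.1) for several passes. Our result does not recover the exact bound $\Omega(n)$ of [7] for one pass, and its dependence on $P$ is weaker than in the classical square-root bound.

The classical multi-pass proofs condition on a transcript and decompose the resulting sets of inputs. A quantum computation has no transcript to condition on. We use instead a record of the input in the manner of Zhandry's compressed oracle [16]. Hamoudi and Magniez developed this method for biased product inputs [6], and Chung, Fehr, Huang, and Liao used it to control chains under parallel queries [1].

In those works the record is small because the algorithm makes few queries. A streaming algorithm sees its entire input, so a different reason is needed. We obtain one by choosing a good factorization of each reduced state. Low-degree factors were used for semidefinite lower bounds by Lee, Raghavendra, and Steurer [12]. The exact refactorization after averaging is due to [13, Theorem 4.1], and a version for noise appears in Kothari and Lin [11]. We need only a first-moment version, which we prove directly.

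### 1.3 Proof strategy and reusable ingredients

We compare a sparse random instance with one whose constraints are biased toward a hidden assignment. The bias leaves every single variable unbiased. A forest of constraints is therefore equally likely to appear under the two distributions.

Divide the stream into blocks, and run the algorithm on a superposition of unbiased inputs. Rotate each input qubit so that its initial state becomes $|0\rangle$. The set of qubits in state $|1\rangle$ is the *record*. It depends on how the discarded information is stored, that is, on the choice of purifications. Section 2 shows that random thinning makes the square roots of the reduced states insensitive to most constraints. Section 3 uses these square roots to make the expected record size nearly proportional to $s$.

A small record could still contain a cycle. Section 4 gives counting estimates, and Section 5 uses them to show that the record rarely contains a cycle meeting two blocks. For few passes, the number of recorded paths grows by only a constant factor per pass. For space below $\sqrt n$, recorded components rarely merge, so their paths stay short.

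Section 6 attaches to a recorded forest the posterior distribution of the hidden assignment. This map nearly carries each step of the unbiased computation to the same step of the biased one. Section 7 builds the distributions from an integrality gap.

The thinning lemma (Lemma 2.1) concerns arbitrary families of states. The indistinguishability theorem (Theorem 3.1) does not refer to any objective function.

**Notation.** Hilbert spaces are finite dimensional. We write $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{Ent}$ for von Neumann entropy, and $D(\cdot\|\cdot)$ for quantum relative entropy. Unmarked logarithms are natural.

## 2 Thinning and square roots of states

Let $\mathcal A$ be a finite set, let $0<q_0<1/2$, and let $\rho(b)$ be a density matrix on a common space for each $b\subseteq\mathcal A$. For $1<\lambda\le2$, define

$$\rho_\lambda(a)=\sum_{b\subseteq a}\lambda^{-|b|}(1-1/\lambda)^{|a\setminus b|}\rho(b).$$

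Thus $b$ keeps each element of $a$ with probability $1/\lambda$. Let $a$ contain each element independently with probability $\lambda q_0$, and put

$$\operatorname{Inf}(\lambda)=\lambda q_0\sum_{e\in\mathcal A}\mathbb E_a\left\|\rho_\lambda(a\cup e)^{1/2}-\rho_\lambda(a\setminus e)^{1/2}\right\|_F^2 .$$

**Lemma 2.1 (Thinning).** *If every $\rho_\lambda(a)$ has rank at most $N$, then $\int_1^2\operatorname{Inf}(\lambda)\,d\lambda\le2\log N$.*

*Proof.* The function $\Phi(\lambda)=\mathbb E_a\operatorname{Ent}(\rho_\lambda(a))$ takes values in $[0,\log N]$. For $\lambda>1$, the support of $\rho_\lambda(a)$ is independent of $\lambda$ and contains the support of every $\rho_\lambda(a\setminus e)$. We may therefore differentiate, using

$$\partial_\lambda\rho_\lambda(a)=\frac1\lambda\sum_{e\in a}\bigl(\rho_\lambda(a\setminus e)-\rho_\lambda(a)\bigr).$$

Write $\rho_+=\rho_\lambda(a\cup e)$ and $\rho_-=\rho_\lambda(a\setminus e)$. Differentiating both the law of $a$ and the state gives

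$$\begin{aligned}\Phi'(\lambda)&=q_0\sum_e\mathbb E_a\bigl[\operatorname{Ent}(\rho_+)-\operatorname{Ent}(\rho_-)-\operatorname{tr}((\rho_--\rho_+)\log\rho_+)\bigr]\\&=q_0\sum_e\mathbb E_aD(\rho_-\|\rho_+).\end{aligned}$$

Let $(\alpha_i,u_i)$ and $(\alpha'_j,u'_j)$ be the eigenpairs of $\rho_-$ and $\rho_+$. Then

$$\begin{aligned}D(\rho_-\|\rho_+)&=\sum_{i,j}|\langle u_i,u'_j\rangle|^2\Bigl(\alpha_i\log\frac{\alpha_i}{\alpha'_j}-\alpha_i+\alpha'_j\Bigr)\\&\ge\sum_{i,j}|\langle u_i,u'_j\rangle|^2\bigl(\sqrt{\alpha_i}-\sqrt{\alpha'_j}\bigr)^2=\|\rho_-^{1/2}-\rho_+^{1/2}\|_F^2 .\end{aligned}$$

Hence $\operatorname{Inf}(\lambda)\le2\Phi'(\lambda)$, and integration proves the lemma. ∎

## 3 A planted model and its record

A *planted model* with parameters $k,\Delta,W$ has independent finite-valued random variables $x=(x_v)_{v\in[n]}$. It also has a set $\mathcal E$ of *slots*, divided into blocks $\mathcal E_1,\dots,\mathcal E_K$. Each slot $e$ contains between $2$ and $k$ vertices of $[n]$. It carries a weight $\omega_e(x)\in[0,W]$ that depends only on the variables at those vertices. We impose two conditions.

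* Distinct slots of one block share at most one vertex.
* $\mathbb E[\omega_e(x)\mid x_v]=1$ for every slot $e$ and vertex $v$.

A block thus has at most one slot through two given vertices, at most $n$ through one vertex, and at most $n^2$ in all.

Put $q_0=\Delta/(Kn)$. The *null stream* contains each slot independently with probability $q_0$. The *planted stream* first samples $x$, and then contains each slot independently with probability $q_0\omega_e(x)$. The blocks are read in order, and the slots within a block are read in any fixed order.

**Theorem 3.1 (Indistinguishability).** *For fixed $k,\Delta,W$ there is a constant $C$ with the following property. Let $n$ be sufficiently large and $K\ge(P\log n)^{20}$. Suppose that*

$$\text{(i)}\quad 1\le s\le n\,2^{-CP}K^{-110}\qquad\text{or}\qquad\text{(ii)}\quad1\le s\le\sqrt n\,K^{-110}.$$

*Then the acceptance probabilities of a $P$-pass quantum algorithm with $s$ qubits on the null and planted streams differ by $O(K^{-3/40})$.*

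We assume these hypotheses through Section 6. In particular, $K^{110}\le n$ and $P\log n\le K^{1/20}$. Implicit constants depend only on $k,\Delta,W$. By averaging, we may fix the random string of the algorithm.

**Paths and forests.** A *path* of length $\ell\ge1$ is a sequence $v_0,e_1,v_1,\dots,e_\ell,v_\ell$ of distinct vertices and distinct slots, in which $e_i$ contains $v_{i-1}$ and $v_i$. A *cycle* is defined in the same way, except that $\ell\ge2$ and $v_\ell=v_0$. A cycle is *mixed* if it uses more than one block. A cycle within one block has length at least three.

A set of slots with no cycle is a *forest*; it has fewer than $n$ slots. The components of a set of slots are regarded as subsets of $[n]$, and they include isolated vertices. For a set $S$ of slots, let $N_\ell(S)$ be its number of paths of length $\ell$, and put

$$\Psi(S)=\sum_{\substack{Y\text{ component of }S\\|Y|\ge2}}|Y|^2,\qquad S_j=S\cap\mathcal E_j,\qquad S_{-j}=S\setminus\mathcal E_j .$$

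Write $\xi_e=\omega_e-1$, and write $\omega_F$ and $\xi_F$ for products over a set $F$. Suppose that, in a product of such factors, a slot $e$ shares at most one vertex with the other factors. Integrating over its remaining vertices replaces $\omega_e$ by $1$ and $\xi_e$ by $0$. We call this *peeling*. Repeated peeling gives

$$\mathbb E_x\,\omega_F(x)=1\qquad\text{for every forest }F.\tag{3.1}$$

**Records.** Give each slot a qubit, so that basis vectors are indexed by sets $S\subseteq\mathcal E$. These qubits will be tensored with a work space. For $\chi=\sum_S|S\rangle\otimes\chi_S$ and a set $w$ of slots, define

$$\nu_\chi(w)=\Bigl(\sum_{S\supseteq w}\|\chi_S\|^2\Bigr)^{1/2}.$$

A path or cycle is identified with its set of slots in this notation. The *support* of $\chi$ consists of the sets $S$ with $\chi_S\ne0$.

Let $R(p)$ be the plane rotation that takes $|0\rangle$ to $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. Suppose that $\chi'$ is obtained from $\chi$ by rotating each qubit of a set $\mathcal A$ through an angle whose sine has absolute value at most $z$. Then

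$$\nu_{\chi'}(w)\le\sum_{T\subseteq w\cap\mathcal A}z^{|T|}\,\nu_\chi(w\setminus T)\qquad\text{for all }w.\tag{3.2}$$

For one qubit this is the triangle inequality, and the general case follows one qubit at a time. If (3.2) is applied twice on the same set $\mathcal A$, the parameters $z$ add. A contraction that preserves $S$ does not increase any value $\nu(w)$.

Call the reading of one block in one pass a *turn*. There are $PK$ turns.

**Proposition 3.2 (A computation with a small record).** *There are $q\in[q_0,2q_0]$, a work space containing the memory, and unitaries $V_1,\dots,V_{PK}$ with the following properties. If turn $t$ reads block $j$, then $V_t$ acts on the work space and is controlled by the qubits of $\mathcal E_j$. Put*

$$R_j=\bigotimes_{e\in\mathcal E_j}R(q),\qquad R_j^x=\bigotimes_{e\in\mathcal E_j}R(q\omega_e(x)),$$

$$U_t=R_j^{-1}V_tR_j,\qquad U_t^x=(R_j^x)^{-1}V_tR_j^x .$$

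*For a fixed unit vector $\phi_0$ supported on $S=\varnothing$, let $\phi_t=U_t\cdots U_1\phi_0$ and $\phi_t^x=U_t^x\cdots U_1^x\phi_0$. Measuring the memory of $\phi_{PK}$ gives the null output distribution. Measuring that of $\phi^x_{PK}$ gives the planted output distribution conditional on $x$. Moreover, for all $t$ and $w$,*

$$\sum_e\nu_{\phi_t}(\{e\})^2\le3sP^2K,\qquad\nu_{\phi_t}(w)^2\le(4q)^{|w|}.\tag{3.3}$$

*Proof.* If $b_j\subseteq\mathcal E_j$ is the set of slots present, a turn of block $j$ applies a channel determined by $b_j$. Dilate it to a unitary on the memory and a private space of block $j$, using fresh ancillas for each turn. Call this the dilated computation.

Fix $\lambda\in(1,2]$ and put $q=\lambda q_0$. Add to each private space one coin per slot, prepared in the state $R(1/\lambda)|0\rangle$. When the slot qubits of block $j$ hold $a_j$, use as $b_j$ the elements of $a_j$ whose coin is $1$. The same coins serve in every pass. Preparing the slot qubits with the rotations $R_j$ now simulates the null stream, and preparing them with $R_j^x$ simulates the planted stream.

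**The reduced states.** Consider the end of turn $t$, which reads block $j$. In the dilated computation, fix $b_j=b$ and hold every other $b_i$ in its null superposition. Let $\rho(b)$ be the reduced state of everything outside the private space of block $j$.

In the computation with coins, fix instead $a_j=a$. The corresponding reduced state is $\rho_\lambda(a)$, up to an isometry independent of $a$. Indeed, the coins of block $j$ serve only as controls. For every other block, the isometry replaces $|b_i\rangle$ by the normalized superposition of the pairs of $a_i$ and coins that produce $b_i$.

A unitary on the private space and $s$ memory qubits is a sum of at most $4^s$ product operators. The Schmidt rank across the private space of block $j$ is therefore at most $4^{sP}$, and so is the rank of $\rho_\lambda(a)$. Let $\operatorname{Inf}_t$ be the quantity of Lemma 2.1 for turn $t$. Its integral is at most $3sP$. We can thus choose one $\lambda$ for which

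$$\sum_t\operatorname{Inf}_t(\lambda)\le3sP^2K .$$

**Changing the purifications.** Pad the private spaces. Two purifications of one state differ by a unitary on the purifying space. Hence a unitary $\Gamma_t(a)$ on the private space of block $j$ takes the state at the end of turn $t$ to the vectorization of $\rho_\lambda(a)^{1/2}$, followed by the fixed isometry above.

Let $V_t$ undo the unitary $\Gamma$ from the previous turn of block $j$, if there was one, then perform turn $t$, and then apply $\Gamma_t(a_j)$. The new state differs from the old one only by a controlled unitary on each private space. The output distributions are therefore unchanged, in both models.

The vector $\phi_t$ is obtained from the state of this computation by undoing all the rotations $R_i$. At the end of turn $t$, let $\varphi(a)$ be the unit vector conditional on $a_j=a$. For $e\in\mathcal E_j$,

$$\nu_{\phi_t}(\{e\})^2=q(1-q)\,\mathbb E_a\|\varphi(a\cup e)-\varphi(a\setminus e)\|^2 .$$

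The unitaries belonging to other blocks do not depend on $a$. These distances therefore equal the Frobenius distances of the square roots, and the sum over $e\in\mathcal E_j$ is at most $\operatorname{Inf}_t(\lambda)$. This sum stays constant until the next turn of block $j$. Summing over blocks proves the first part of (3.3).

Before the rotations are undone, the slot qubits have the independent law of density $q$, so $\nu(w)=q^{|w|/2}$. Applying (3.2) with $z=\sqrt q$ gives the second part. ∎

## 4 Counting paths, cycles, and anchored sets

Put $\beta=K^{-40}$. For $1\le\vartheta\le2$, define the path potential

$$A(\chi)=\sum_{\ell\ge1}\vartheta^\ell\Bigl(\sum_{w\text{ path of length }\ell}\nu_\chi(w)^2\Bigr)^{1/2}.$$

The inner sum equals $\sum_SN_\ell(S)\|\chi_S\|^2$.

**Lemma 4.1 (New paths and cycles).** *Let $\mathcal A$ be a union of $g$ blocks. Suppose that $\chi,\chi'$ satisfy (3.2), and that $r=z\sqrt{gn}\le1/8$.*

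*(a) Suppose that $N_\ell(S)\le B_\ell^2$ on the support of $\chi$, where $\sum_\ell\vartheta^\ell B_\ell\le\sqrt n$. Then $A(\chi')$, with its sums restricted to paths not contained in $\mathcal A$, is at most $3A(\chi)$.*

*(b) Let $g=1$. Suppose that every set in the support of $\chi$ has at most $\beta n$ paths, none longer than $K^2$. Let $\mathcal W$ be a family of cycles, none of which occurs in that support. Then the projection of $\chi'$ onto the sets containing a member of $\mathcal W$ has norm at most $(K^{-15}+2r^3)\|\chi\|$. The term $2r^3$ can be omitted if every member of $\mathcal W$ is mixed.*

*Proof.* Fix a length $\ell$. Group the terms of (3.2) according to the positions that $T$ occupies along $w$, and apply the triangle inequality in $\ell_2$ over $w$. Call a maximal run of these positions a *gap*, and a maximal run of the other positions an *arc*. The arcs must be paths in the set $S$ indexing $\chi$.

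A slot is determined by its block and two of its vertices. A gap of length $i$ can therefore be filled in at most $(gn)^i$ ways if one end is given, and in at most $(gn)^i/n$ ways if both ends are given. After including $z^i$ and taking square roots, the gap contributes a factor $r^i$ in the first case and $r^i/\sqrt n$ in the second.

For (a), there is at least one arc. Count the first arc by its sum in $A(\chi)$, and count the others by the bounds $B_\ell$. The two end gaps may be empty, and each further arc comes with a gap whose two ends are given. Since $\vartheta r\le1/4$, summing over all lengths and over the number $h$ of arcs gives at most

$$\frac{A(\chi)}{(1-\vartheta r)^2}\sum_{h\ge1}\Bigl(\frac{\vartheta r}{1-\vartheta r}\cdot\frac{\sum_\ell\vartheta^\ell B_\ell}{\sqrt n}\Bigr)^{h-1}\le\frac{16}9\cdot\frac32A(\chi)\le3A(\chi).$$

For (b), the required norm is at most the $\ell_2$ norm of $\nu_{\chi'}$ over $\mathcal W$. The term $T=\varnothing$ vanishes. The term $T=w$ occurs only for cycles within the block, and contributes at most $\sum_{\ell\ge3}r^\ell\|\chi\|\le2r^3\|\chi\|$.

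Every other term has $h\ge1$ arcs, of lengths $\ell_1,\dots,\ell_h$, alternating with gaps of lengths $i_1,\dots,i_h$. Its set of positions is determined by these lengths and a cyclic offset. The number of offsets is $\sum_a(\ell_a+i_a)\le\prod_a(\ell_a+i_a)$. The total contribution is therefore at most

$$\|\chi\|\sum_{h\ge1}\Bigl(\sum_{\ell\le K^2}\sum_{i\ge1}(\ell+i)\,r^i\sqrt\beta\Bigr)^h\le\|\chi\|\sum_{h\ge1}(K^4\sqrt\beta)^h\le K^{-15}\|\chi\|.\qquad∎$$

The second estimate counts the sets that can survive peeling. An *incidence* of a set $T$ of slots is a pair $(e,v)$ with $v\in e\in T$. Given a forest $H$, call two distinct incidences *partners* if their vertices lie in the same component of $H$. Say that $T$ is *anchored in $H$* if every slot of $T$ has at least two incidences with partners among the incidences of $T$.

**Lemma 4.2 (Anchored sets).** *Let $\mathcal A$ be a union of $g$ blocks, and let $H$ be a forest with $\Psi(H)\le\beta n$. Put $u=1$ if $H=\varnothing$, and $u=\log_2(2n)$ otherwise. The number of $m$-element subsets of $\mathcal A$ anchored in $H$ is at most $(8\mathrm e\,kgu^2n)^m$. If $g=1$ and $m\in\{1,2\}$, this bound can be multiplied by $\sqrt\beta$.*

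*Proof.* Mark two vertices of each slot in an anchored set. If the slot has two vertices in one component, mark those. Otherwise, mark two incidences that have partners; these partners lie on other slots. List the slots in any order, and write down their marked vertices $v_1,\dots,v_{2m}$. This sequence and the list of blocks determine the slots.

Call a position *repeated* if its component contains an earlier marked vertex or a vertex of an earlier slot. Every position is repeated in the sequence or in its reversal.

Let $\sigma_i$ be the power of two such that the component of $v_i$ has size in $[\sigma_i,2\sigma_i)$. Given $\sigma_i$, there are at most $n/\sigma_i$ choices for $v_i$, and at most $\beta n/\sigma_i$ if $\sigma_i\ge2$. If the position is repeated and the earlier data are given, there are at most $2km\sigma_i$ choices.

Charge $2km\sigma_i$ to the repeated positions of the sequence, and $n/\sigma_i$ to the others. In the reversal, exchange the two charges; this is legitimate because the other positions are repeated there. The product of all charges in the two directions is $(2kmn)^{2m}$. In at least one direction, the product is therefore at most $(2kmn)^m$.

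The blocks, the numbers $\sigma_i$, and the kinds of charge can be specified in at most $g^m(2u)^{2m}$ ways. Each specification describes at most as many sequences as the product of its charges. The $m!$ orders of an anchored set yield distinct sequences with product at most $(2kmn)^m$. The number of anchored sets is thus at most

$$g^m(2u)^{2m}(2kmn)^m/m!\le(8\mathrm e\,kgu^2n)^m .$$

Finally, suppose that $g=1$ and $m\le2$. Two slots of one block cannot share two vertices, so some marked vertex lies in a component of size at least two. Replacing its charge $n/\sigma_i$ by $\beta n/\sigma_i$ gives the factor $\sqrt\beta$. ∎

## 5 The shape of the record

Call a set $S$ of slots *tame* if the following three conditions hold.

* It contains no mixed cycle.
* Each of its paths has at most $K^{1/8}$ slots from any one block.
* $\Psi(S)\le\beta n$.

**Proposition 5.1 (Records are tame).** *Under either hypothesis of Theorem 3.1, every $\phi_t$ is within distance $K^{-6}$ of a vector supported on tame sets.*

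*Proof.* Put $d=sK^{20}$ and $\ell_0=\lceil20\log_2n\rceil$. In each case we will define projections $\Pi$ and $\Pi_t$ by conditions on $S$, and follow the truncated computation

$$\psi_0=\phi_0,\qquad\psi_t=\Pi_t\Pi U_t\psi_{t-1}.$$

The conditions will imply tameness, and we will prove

$$\|(1-\Pi)\phi_t\|\le K^{-9},\qquad\|(1-\Pi_t)\Pi U_t\psi_{t-1}\|\le K^{-9}.\tag{5.1}$$

This suffices, because

$$\phi_t-\psi_t=(1-\Pi)\phi_t+\Pi U_t(\phi_{t-1}-\psi_{t-1})+(1-\Pi_t)\Pi U_t\psi_{t-1}$$

then gives $\|\phi_t-\psi_t\|\le2PK\cdot K^{-9}\le K^{-6}$.

By (3.3) and Markov's inequality, the event $|S|>d$ has probability at most $3P^2K^{-19}=o(K^{-18})$ in $\phi_t$. We also use a standard count. In a graph of maximum degree $\delta$, at most $(\mathrm e\delta)^m$ connected sets of size $m$ contain a given node. We apply this to the intersection graph of the slots in $g$ blocks, whose degree is at most $kgn$.

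**Few passes: the conditions.** Assume (i). Divide the blocks into $G$ groups of consecutive blocks, each with $g\le2K/G$ blocks. Here $G$ is a large constant, and we take $C=4G$. Note that $qgn\le4\Delta/G$.

The *incidence graph* of a set of slots joins each slot to its vertices. An *even subgraph* of it is a set of edges in which all degrees are even. Let $\Pi$ impose $|S|\le d$ and, for every group $\mathcal A$, the following two conditions.

* Every component of $S\cap\mathcal A$ has at most $\ell_0$ slots.
* The incidence graph of $S\cap\mathcal A$ has at most $K^{20}$ even subgraphs.

By (3.3), the first condition fails in $\phi_t$ with probability at most $Kn^2(16\mathrm e\,k\Delta/G)^{\ell_0}\le n^{-17}$.

The slots of an even subgraph form a set anchored in the empty forest, and a set of $m$ slots carries at most $2^{km}$ subgraphs. By Lemma 4.2 and (3.3), the expected number of even subgraphs in a group is at most

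$$\sum_{m\ge0}(8\mathrm e\,kgn\cdot2^k\cdot4q)^m\le2 .$$

The second condition thus fails with probability at most $2GK^{-20}$. This proves the first part of (5.1).

Take $\vartheta=2^{1/\ell_0}$ and $B^2=nK^{-41}$. Let $\Pi_t$ require that $S$ have no mixed cycle and that

$$N_\ell(S)\le\vartheta^{-2\ell}B^2\qquad(\ell\ge1).\tag{5.2}$$

Paths then have length at most $\ell_0\log_2n\le K^{1/8}$, and there are at most $\beta n/2$ of them. A component of size $y\ge2$ contains at least $y(y-1)\ge y^2/2$ paths. Hence $S$ is tame.

**Few passes: growth of the potential.** Let turn $t$ belong to the group $\mathcal A$, and let $t_0$ be the time just before this reading of the group began. Put $\chi'=\Pi U_t\psi_{t-1}$. Since time $t_0$, each qubit of $\mathcal A$ has been rotated at most twice, and no other qubit has been rotated. Thus $\psi_{t_0}$ and $\chi'$ satisfy (3.2) with $z=2\sqrt q$. For large $G$, Lemma 4.1(a) applies with $B_\ell=\vartheta^{-\ell}B$ for $\ell\le K^{1/8}$ and $B_\ell=0$ otherwise.

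It remains to count paths contained in $\mathcal A$. Two paths with the same ordered endpoints differ by an even subgraph. On the range of $\Pi$ there are therefore at most $kd\cdot k\ell_0\cdot K^{20}$ such paths, each of length at most $\ell_0$. Their contribution to the potential is at most $K^{11}\sqrt d$. Consequently,

$$A(\psi_t)\le A(\chi')\le3A(\psi_{t_0})+K^{11}\sqrt d .$$

There are $PG$ readings of groups, and $A(\psi_0)=0$. So $A(\chi')\le3^{PG}K^{11}\sqrt d$ at every turn. By Markov's inequality for each length, the part of $\chi'$ that violates (5.2) has norm at most

$$A(\chi')/B\le3^{PG}K^{42}\sqrt{s/n}\le K^{-13}.$$

Lemma 4.1(b), applied to the single turn $t$, bounds the part containing a mixed cycle by $K^{-15}$. This proves (5.1) under (i).

**Small space: the conditions.** Assume (ii), so that $d\le\sqrt n\,K^{-90}$. Let $\Pi$ impose only $|S|\le d$. The first part of (5.1) has already been proved.

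Give each block a *budget* equal to $2\ell_0$ times the number of its completed turns. Let $\Pi_t$ require that $S$ have no mixed cycle, and that no path use more slots of a block than its budget after turn $t$. Budgets never exceed $2\ell_0P\le K^{1/8}$, and $\Psi(S)\le(kd)^2\le\beta n$. These conditions therefore imply tameness.

Let turn $t$ read block $j$. Write $R_j=\exp(\theta X)$, where

$$X=\sum_{e\in\mathcal E_j}\bigl(|1\rangle\langle0|-|0\rangle\langle1|\bigr)_e,\qquad\theta=\arcsin\sqrt q\le n^{-1/2}.$$

We follow $\psi_{t-1}$ continuously through the rotation $R_j$, then through $V_t$, and then through the inverse rotation. The set $S_{-j}$ stays fixed and has at most $d$ slots.

Call $S$ *light* if every component of $S_j$ has at most $\ell_0$ slots. Each qubit is rotated at most $2P$ times in the whole truncated computation. By (3.2), every intermediate vector satisfies $\nu(w)\le(2P\sqrt q)^{|w|}$. Its part on sets that are not light has squared norm at most

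$$n^2(\mathrm e\,kn\cdot4P^2q)^{\ell_0}\le n^{-18}.\tag{5.3}$$

**Small space: the flow into bad sets.** A *witness* is a mixed cycle, or a path whose first and last slots lie outside $\mathcal E_j$ and which exceeds one of the budgets in force before turn $t$. Call $S$ *bad* if it contains a witness. No set in the support of $\psi_{t-1}$ is bad.

Suppose that $S$ is light and not bad. From any path, remove the initial and final runs of slots in $\mathcal E_j$. This removes at most $2\ell_0$ slots, and what remains respects the old budgets. Hence $S$ satisfies the conditions of $\Pi_t$.

Consider the submatrix of $X$ leading from light sets that are not bad to bad sets. Its entries correspond to adding one slot, and have absolute value one.

Fix a starting set. If adding $e$ creates a witness, follow that witness from $e$ in both directions until it leaves $\mathcal E_j$. This shows that two vertices of $e$ lie in components of $S_j$ meeting a slot of $S_{-j}$. Those components have at most $kd\cdot k\ell_0$ vertices in all. There are thus at most $(k^2\ell_0d)^2\le Kd^2$ choices of $e$.

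Now fix a bad set and one witness in it. Every slot whose deletion leaves a light set that is not bad lies on this witness. Deleting one such slot leaves at most two paths of the witness, each within the new budget of block $j$. There are therefore at most $2K^{1/8}+1\le K$ such slots.

The submatrix consequently has norm at most $\sqrt{Kd^2\cdot K}=Kd$. Let $Q_{\rm bad}$ project onto bad sets. Since $X$ is skew-adjoint, the norm $\|Q_{\rm bad}\chi\|$ grows during a rotation at rate at most

$$\|Q_{\rm bad}X(1-Q_{\rm bad})\chi\|\le Kd+n^2\cdot n^{-9}.$$

Here we used (5.3) and $\|X\|\le n^2$. The unitary $V_t$ commutes with $Q_{\rm bad}$. At the end of the turn, the part that is bad or not light has norm at most

$$2\theta(Kd+n^{-7})+n^{-9}\le K^{-9}.$$

This proves (5.1) under (ii). ∎

## 6 From the null computation to the planted computation

We now construct two maps from null states to planted states. The first is defined using the record alone. The second uses the actual contents of one block, and commutes exactly with the turns of that block.

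Put $\bar q=q/(1-q)$, and let $\mathcal X$ be the event that

$$\bar q\sum_{e\in\mathcal E_j}\xi_e(x)\ge-1\qquad\text{for every }j.$$

By peeling, the functions $\xi_e$ of one block have mean zero and are pairwise orthogonal. Chebyshev's inequality gives $\Pr[x\notin\mathcal X]\le K\bar q^2n^2W^2=O(1/K)$. For a vector depending on $x$, write

$$\|\chi^x\|_*^2=\mathbb E_x\bigl[1_{\mathcal X}(x)\|\chi^x\|^2\bigr].$$

Let $\widehat S$ be the union of those $S_j$ that are forests. If $S$ is tame, then $\widehat S$ is a forest. Define the diagonal operator

$$J^x|S\rangle=1\{\widehat S\text{ is a forest}\}\sqrt{\omega_{\widehat S}(x)}\,|S\rangle .$$

By (3.1), $\|J^x\chi\|_*\le\|\chi\|$.

The likelihood ratio of the contents $a$ of block $j$ is

$$L_j^x(a)=\omega_a(x)\prod_{e\in\mathcal E_j\setminus a}\bigl(1-\bar q\,\xi_e(x)\bigr).$$

Let $D_j^x$ multiply $|S\rangle$ by $\bigl(L_j^x(S_j)\,\omega_{\widehat{S_{-j}}}(x)\bigr)^{1/2}$. Let $Q_j$ project onto the sets for which $S_j\cup\widehat{S_{-j}}$ is a forest. Define

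$$J_j^x=(R_j^x)^{-1}Q_jD_j^xR_j .$$

The diagonal operator $Q_jD_j^x$ commutes with $V_t$. Hence, for every turn $t$ of block $j$,

$$U_t^xJ_j^x=J_j^xU_t .\tag{6.1}$$

If $x\in\mathcal X$ and $a$ is a forest, the product over absent slots in $L_j^x(a)$ is at most $\exp(1+\bar qWn)\le4$. Together with (3.1), this gives $\|J_j^x\chi\|_*\le2\|\chi\|$.

**Lemma 6.1 (The two maps agree on tame records).** *Suppose that $\chi$ is supported on tame sets $S$ for which $S_j$ is a forest. Then $\|(J_j^x-J^x)\chi\|_*=O(K^{-9/8})\|\chi\|$.*

*Proof.* Both maps preserve $S_{-j}$, so we may fix it. They depend on it only through $\widehat{S_{-j}}$, so we may also assume $S_{-j}=\widehat{S_{-j}}$. Every set in the support is now a tame forest. Put $M^x=(R_j^x)^{-1}D_j^xR_j$. Then

$$\|(J_j^x-J^x)\chi\|_*\le\|(M^x-J^x)\chi\|_*+\|(1-Q_j)R_j^xJ^x\chi\|_* .$$

A tame forest has at most $\beta n$ paths, each of length at most $K^{9/8}$. For each $x$, apply Lemma 4.1(b) to $J^x\chi$, with $z=\sqrt{Wq}$ and the family of all cycles. It bounds the second term by $O(K^{-3/2})\|\chi\|$.

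**Expanding the first term.** Write $\tau_e=(1-\bar q\xi_e)^{1/2}$, and write $\tau_F$ for the product of $\tau_e$ over $e\in F\cap\mathcal E_j$. Direct multiplication gives

$$R(q\omega_e)^{-1}\begin{pmatrix}\tau_e&0\\0&\sqrt{\omega_e}\end{pmatrix}R(q)=\begin{pmatrix}1&\sqrt{\bar q}\,\xi_e\\0&\tau_e\sqrt{\omega_e}\end{pmatrix}.$$

It follows that $M^x=\sum_{m\ge0}M_m^x$, where

$$(M_m^x\chi)_F=\bar q^{\,m/2}\,\tau_F\sqrt{\omega_F}\sum_{\substack{T\subseteq\mathcal E_j\setminus F\\|T|=m}}\xi_T\,\chi_{F\cup T}.$$

Only forests $F$ with at most $\beta n$ slots occur, so $\tau_F=1+O(\beta)$. In particular, $\|(M_0^x-J^x)\chi\|_*=O(\beta)\|\chi\|$.

For $m\ge1$, bound $\tau_F$ by two, drop the restriction to $\mathcal X$, and expand the square. The arithmetic–geometric mean inequality gives

$$\|M_m^x\chi\|_*^2\le4\bar q^{\,m}\sum_H\|\chi_H\|^2\sum_{\substack{T\subseteq H_j,\ T'\subseteq\mathcal E_j\\|T|=|T'|=m}}\bigl|\mathbb E_x\,\omega_{H\setminus T}\,\xi_T\,\xi_{T'}\bigr| .\tag{6.2}$$

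By (3.1), each expectation has absolute value at most $W^{2m}$.

**Counting the nonzero expectations.** Fix a tame forest $H$. Regard the slots of $T'$ as new copies, even if they also occur in $H$, and peel for as long as possible. If the expectation is nonzero, no slot of $T$ or $T'$ is ever peeled. Every remaining slot then shares at least two of its vertices with other remaining slots.

Enter a remaining slot of $H$ at a shared vertex, leave it at another shared vertex, and continue through remaining slots of $H$. Since $H$ is a forest, this walk never returns to an earlier vertex. It must therefore reach a vertex of a slot in $T'$. This has two consequences.

First, every shared vertex of a slot of $T'$ either lies in another slot of $T'$, or is joined in $H$ to a different vertex of $T'$. Hence $T'$ is anchored in $H$.

Second, walking both ways from a slot of $T$ places that slot on a path of $H$ between two vertices of $T'$. All such paths are covered by at most $km$ paths: in each component, join the vertices of $T'$ to one of them. By tameness, these paths contain at most $kmK^{1/8}$ slots of block $j$. Given $T'$, there are thus at most $(\mathrm e\,kK^{1/8})^m$ choices of $T$.

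We have $\bar qn=O(1/K)$ and $\log^2n\le K^{1/10}$. Lemma 4.2 and (6.2) now give

$$\|M_m^x\chi\|_*^2\le4\bigl(O(K^{-1+1/8+1/10})\bigr)^m\|\chi\|^2\le4K^{-3m/4}\|\chi\|^2,$$

with an extra factor $\sqrt\beta$ when $m\le2$. The norms for $m\ge1$ therefore sum to $O(K^{-9/8})\|\chi\|$. ∎

*Proof of Theorem 3.1.* By (3.3), the probability in $\phi_t$ that a given $S_j$ contains a cycle is at most $\sum_{\ell\ge3}(4qn)^\ell=O(K^{-3})$. Proposition 5.1, Lemma 6.1, and the norm bounds on the two maps give

$$\|(J_j^x-J^x)\phi_t\|_*=O(K^{-9/8})\qquad\text{for all }j\text{ and }t.$$

If turn $t$ reads block $j$, then (6.1) yields

$$\|U_t^xJ^x\phi_{t-1}-J^x\phi_t\|_*\le\|(J^x-J_j^x)\phi_{t-1}\|_*+\|(J_j^x-J^x)\phi_t\|_*=O(K^{-9/8}).$$

Since $J^x\phi_0=\phi_0$, summing over the turns gives

$$\|\phi_{PK}^x-J^x\phi_{PK}\|_*=O(PK\cdot K^{-9/8})=O(K^{-3/40}).$$

Let $E$ be the effect of either outcome of the final measurement. It acts on the memory and commutes with $J^x$, so

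$$\|E^{1/2}\phi_{PK}^x\|_*\le\|E^{1/2}\phi_{PK}\|+O(K^{-3/40}).$$

Square this inequality and add $\Pr[x\notin\mathcal X]$. The planted probability of each outcome then exceeds its null probability by at most $O(K^{-3/40})$. As there are two outcomes, the theorem follows. ∎

## 7 From integrality gaps to planted models

*Proof of Theorem 1.1.* Let $I$ have $h$ variables, and fix an optimal solution $(\mu_v,\mu_c)$ of its basic linear program. Choose a prime $m\in[n/(2h),n/h]$; for large $n$ it exceeds $k$. Replace each variable $v$ by the copies $(v,a)$ with $a\in\mathbb F_m$, and add unused variables to reach a total of $n$. Give each copy of $v$ an independent hidden value with law $\mu_v$. The unused variables receive a fixed value.

**The slots.** Let $K$ be the least multiple of the number of constraints of $I$ that is at least $(P\log n)^{20}$. Assign equally many blocks to each constraint. Suppose that block $j$ is assigned to the constraint $c$ on $v_1,\dots,v_k$. Given permutations $\pi_{j,1},\dots,\pi_{j,k}$ of $\mathbb F_m$, this block has one slot for each $(a,b)\in\mathbb F_m^2$. The slot applies the predicate of $c$ to the variables

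$$\bigl(v_i,\ \pi_{j,i}(a+ib)\bigr),\qquad1\le i\le k.$$

Any two of these variables determine $(a,b)$, so distinct slots of the block share at most one variable. If the hidden values of the slot are $y_1,\dots,y_k$, give it the weight

$$\omega_e(x)=\frac{\mu_c(y_1,\dots,y_k)}{\prod_i\mu_{v_i}(y_i)}.$$

The weights are bounded by a constant $W$ depending only on the chosen solution. The marginal conditions of the linear program say that each weight has conditional mean one given any single variable. We have thus defined a planted model for every $\Delta$ and every choice of permutations.

**Choosing the permutations.** Choose them independently and uniformly, and fix an assignment to the $n$ variables. Each slot is then a uniformly random tuple of copies. The expected fraction of satisfied slots is the expected value on $I$ of the random assignment that takes each variable from a random copy. It is at most $\operatorname{val}(I)$.

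A transposition in one permutation changes this fraction by at most $2/(Km)$. Expose the $Kkm$ permutation values in turn and apply Azuma's inequality. The fraction exceeds $\operatorname{val}(I)+\varepsilon/3$ with probability $\exp(-\Omega(\varepsilon^2Km/k))$. Since $K\to\infty$, a union bound over the $|\Sigma|^n$ assignments succeeds. Fix permutations for which no assignment satisfies more than this fraction of the slots.

**The two values.** The expected length of the null stream is

$$N=q_0Km^2=\Delta m^2/n\ge\Delta n/(4h^2).$$

With probability $1-o(1)$, its length is $(1+o(1))N$. By a Chernoff bound, a fixed assignment satisfies more than $(\operatorname{val}(I)+2\varepsilon/3)N$ of its constraints with probability $\exp(-\Omega(\varepsilon^2N))$. Choose the constant $\Delta$ large enough for a union bound over assignments. The null instance then has value at most $\operatorname{val}(I)+\varepsilon$ with probability $1-o(1)$.

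In the planted stream, the expected length is $N$, and the expected number of constraints satisfied by $x$ is $\operatorname{lp}(I)N$. Conditional on $x$, each count has variance $O(n)$. Changing one hidden value changes either conditional mean by at most $q_0KmW=O(1)$. By the Efron–Stein inequality, both counts have variance $O(n)$. The planted instance therefore has $O(n)$ constraints and value at least $\operatorname{lp}(I)-\varepsilon$ with probability $1-o(1)$. If $\operatorname{lp}(I)=1$, then $x$ satisfies every slot of positive weight.

An algorithm as in the theorem thus has acceptance probabilities differing by at least $1/3-o(1)$ on the two streams. Both hypotheses of Theorem 3.1 must fail. Substituting $K\le2(P\log n)^{20}$ and enlarging $C$ gives (1.1). ∎

For maximum cut, the blocks can be taken to be intervals of a randomly ordered stream.

**Corollary 7.1 (Random order).** *Corollary 1.2 remains true when the edges arrive in one uniformly random order, repeated in every pass, and the error probability is also taken over that order.*

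*Proof.* In the null multigraph, give each pair of vertices an independent Poisson multiplicity of mean $\Delta/n$. In the planted multigraph, choose $x\in\{0,1\}^n$ uniformly, and use mean $2\Delta/n$ for the pairs cut by $x$ and zero for the others. The planted multigraph is bipartite. For a large constant $\Delta$, a Chernoff bound and a union bound over cuts show that the null multigraph has value at most $1/2+\varepsilon$ with probability $1-o(1)$. With probability $1-o(1)$, both have $O(n)$ edges.

Order the edges by independent uniform times in $[0,1]$, and divide this interval into $K=\lceil(P\log n)^{20}\rceil$ equal parts. Conditional on $x$ in the planted case, the multiplicities of the pairs in the parts are independent Poisson variables of mean at most $2q_0$. Replace them by Bernoulli variables with the same means. This changes each distribution by $O(Kn^2q_0^2)=O(1/K)$ in total variation.

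The result is the planted model in which every block contains all pairs, with weights $\omega_{uv}(x)=2\cdot1\{x_u\ne x_v\}$. The slots of each block are read in an independent uniform order. Apply Theorem 3.1 for each choice of these orders, and average. ∎

## References

[1] K.-M. Chung, S. Fehr, Y.-H. Huang, and T.-N. Liao. On the compressed-oracle technique, and post-quantum security of proofs of sequential work. EUROCRYPT 2021.

[2] Y. Fei, D. Minzer, and S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. FOCS 2025.

[3] Y. Fei, D. Minzer, and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. Preprint, 2025.

[4] Y. Fei, D. Minzer, and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.

[5] Y. Fei and R. Rubinfeld. Testing bipartiteness in logarithmic rounds. arXiv:2606.13583, 2026.

[6] Y. Hamoudi and F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. TQC 2021.

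[7] J. Kallaugher and O. Parekh. The quantum and classical streaming complexity of quantum and classical Max-Cut. FOCS 2022.

[8] J. Kallaugher, O. Parekh, and N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. STOC 2024.

[9] M. Kapralov, S. Khanna, and M. Sudan. Streaming lower bounds for approximating MAX-CUT. SODA 2015.

[10] M. Kapralov and D. Krachun. An optimal space lower bound for approximating MAX-CUT. STOC 2019.

[11] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[12] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

[13] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[14] H. Wang and G. Yang. Exponential quantum space advantage for approximating Max-$k$SAT in the streaming setting. arXiv:2606.05366, 2026.

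[15] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.

[16] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
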